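# Short Proofs for the Global Convergence of a Second-order Augmented Lagrangian Method Under a Strong Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear programs with twice continuously differentiable data, Andreani, Haeser, Prado, Schuverdt and Secchin proved that the feasible accumulation points of a second-order safeguarded augmented Lagrangian method, over all choices of its parameters, are exactly the AL-AKKT2 points. They also proved that such points satisfy the weak second-order necessary condition under a strong error bound, provided that the dual sequence is bounded. We give short, self-contained proofs of both results. In the second, the Hessian inequality is tested on a chord whose length is of the order of the reciprocal of the penalty parameter. This replaces tangent cones, Clarke regularity and set convergence by one Taylor expansion. Boundedness of the dual sequence is not assumed: it is known to follow from the error bound, and we include the argument.

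**Keywords** Augmented Lagrangian methods · Second-order stationarity · Error bound · Sequential optimality conditions

**Mathematics Subject Classification** 90C30 · 90C46 · 65K05

## 1 Introduction

Let $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^p$ and $h\colon\mathbb R^n\to\mathbb R^q$ be of class $C^2$. This note concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}$$

whose feasible set we call $\Omega$, and the second-order safeguarded augmented Lagrangian method (SALM) of [1].

The natural target for this method is the weak second-order condition (WSOC). The Mangasarian–Fromovitz constraint qualification does not ensure WSOC even at minimizers [9], and the early convergence results relied on rank hypotheses [6, 8]. Andreani, Haeser, Prado, Schuverdt and Secchin [4] introduced a sequential optimality condition, AL-AKKT2, and an error bound condition, strong-EB, and proved two main results.

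- **(A)** An AL-AKKT2 point satisfying strong-EB is a WSOC point if the dual sequence is bounded, and in particular if relaxed quasinormality (RQN) holds [4, Proposition 4.2 and Corollary 4.1].
- **(B)** A feasible point satisfies AL-AKKT2 if and only if it is an accumulation point of a sequence generated by SALM for some choice of parameters [4, Theorems 5.1 and 5.2].

It was later shown in [5] that the error bound already forces the dual sequence to be bounded and is equivalent to RQN; see [11] for an extension to composite problems. The extra hypothesis in (A) is therefore redundant. The recent work [2] reaches WSOC under a rank condition that is independent of strong-EB. We know of no proof of (A) or (B) other than those in [4].

The difficulty in (A) is that the Hessian inequality satisfied by the iterates contains a term $\rho_k\|F'(x^k)d\|^2$, where $F$ collects some of the constraints and the penalty parameter $\rho_k$ may diverge. In [4], this term is controlled by tangent vectors. Their existence comes from a theorem on regular tangent cones under error bounds [12], the description of these cones as inner limits [13, Theorem 6.26], and a lemma on perturbed critical subspaces. We use no tangent vectors. Two zeros of $F$ within $O(1/\rho_k)$ of $x^k$ define a chord, and subtracting the Taylor expansions of $F$ at its endpoints shows that the penalty term along the chord tends to zero. The whole proof, including dual boundedness, uses only nearest points and Taylor's formula.

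For (B) we keep two devices from [4] and its first-order predecessor [3]: perturbing an iterate and repeating it. However, we let the test in the algorithm decide when to repeat. This removes the extraction of a subsequence with geometrically decreasing infeasibility and the separate analysis of even and odd iterations. It also allows the tolerances to be prescribed in advance. A single lemma handles bounded penalty parameters in both (A) and (B).

Section 2 describes the method, and Section 3 the AL-AKKT2 condition. We prove (A) in Section 4 and (B) in Section 5, where we also recover the companion constraint qualification of [4]. Section 6 closes the note. None of the proofs relies on a result from the references.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, $\mathbb I$ is the identity matrix, and $\succeq$ is the semidefinite order. The minimum of two vectors and the positive part $a_+$ are taken componentwise.
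- $c=(g,h)$, and a prime denotes a Jacobian.
- For $A\subset\{1,\dots,p\}$, we put $c_A=((g_i)_{i\in A},h)$ and $\Omega_A=c_A^{-1}(0)$.
- $R(x)=(g(x)_+,h(x))$ and $\mathcal A(x)=\{i\mid g_i(x)=0\}$.
- The symbols $O$ and $o$ refer to $k\to\infty$. Subsequences are not relabeled.

## 2 Background and the Method

The Lagrangian of (1) is $\mathcal L(x,\nu)=f(x)+\nu^Tc(x)$, where $\nu=(\mu,\lambda)\in\mathbb R^p_+\times\mathbb R^q$.

**Definition 2.1** A point $x^*\in\Omega$ satisfies *WSOC with multiplier* $\nu=(\mu,\lambda)\in\mathbb R^p_+\times\mathbb R^q$ if

$$\nabla_x\mathcal L(x^*,\nu)=0,\qquad \mu^Tg(x^*)=0,\qquad d^T\nabla_x^2\mathcal L(x^*,\nu)d\ge0\quad\text{for all } d\in\mathscr C^W,$$

where $\mathscr C^W=\ker c'_{\mathcal A(x^*)}(x^*)$ is the weak critical cone.

For $w=(x,\bar\mu,\bar\lambda)\in\mathbb R^n\times\mathbb R^p_+\times\mathbb R^q$ and $\rho>0$, the augmented Lagrangian is

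$$\mathcal L_\rho(w)=f(x)+\frac\rho2\Big(\|(g(x)+\bar\mu/\rho)_+\|^2+\|h(x)+\bar\lambda/\rho\|^2\Big).$$

Its gradient is $\nabla_x\mathcal L_\rho(w)=\nabla_x\mathcal L(x,\nu_\rho(w))$, where

$$\nu_\rho(w)=\big((\bar\mu+\rho g(x))_+,\ \bar\lambda+\rho h(x)\big).$$

For $\eta\ge0$, the method uses the following substitute for its Hessian [4, Definition 2.2]:

$$H^\eta_\rho(w)=\nabla_x^2\mathcal L(x,\nu_\rho(w))+\rho\,c_I'(x)^Tc_I'(x),\qquad I=I^\eta_\rho(w)=\{i\mid\bar\mu_i+\rho g_i(x)\ge-\eta\}. \tag{2}$$

Enlarging $I$ adds positive semidefinite terms, so $H^\eta_\rho(w)$ is nondecreasing in $\eta$. Progress is measured by

$$v_\rho(w)=\max\big\{\|\min\{-g(x),\bar\mu/\rho\}\|_\infty,\ \|h(x)\|_\infty\big\}.$$

**Algorithm 1 (SALM).** The parameters are $r\in(0,1)$, $\gamma>1$, $\rho_1>0$, a box $B=[0,\mu_{\max}]^p\times[\lambda_{\min},\lambda_{\max}]^q$, and positive tolerances $\theta_k\downarrow0$, $\eta_k\downarrow0$. For $k=1,2,\dots$:

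1. Choose $(\bar\mu^k,\bar\lambda^k)\in B$ and find $x^k$ such that $w^k=(x^k,\bar\mu^k,\bar\lambda^k)$ satisfies
$$\|\nabla_x\mathcal L_{\rho_k}(w^k)\|\le\theta_k,\qquad H^{\eta_k}_{\rho_k}(w^k)\succeq-\theta_k\mathbb I. \tag{3}$$
2. If $k=1$ or $v_{\rho_k}(w^k)\le r\,v_{\rho_{k-1}}(w^{k-1})$, the *test passes* and $\rho_{k+1}=\rho_k$. Otherwise the *test fails*, and any $\rho_{k+1}\ge\gamma\rho_k$ is chosen.

As in [4], a sequence is *generated by SALM* if it obeys these rules for some choice of parameters.

## 3 The Sequential Optimality Condition

For $\varepsilon\ge0$, call $w$ *$\varepsilon$-stationary for $\rho$* if

$$\|\nabla_x\mathcal L_\rho(w)\|\le\varepsilon\qquad\text{and}\qquad H^\varepsilon_\rho(w)\succeq-\varepsilon\mathbb I. \tag{4}$$

**Definition 3.1** An *AL-AKKT2 sequence* for $x^*\in\Omega$ consists of points $w^k=(x^k,\bar\mu^k,\bar\lambda^k)$ and numbers $\rho_k,\varepsilon_k>0$ such that $w^k$ is $\varepsilon_k$-stationary for $\rho_k$, the sequence $\{(\bar\mu^k,\bar\lambda^k)\}$ is bounded, and

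$$x^k\to x^*,\qquad\varepsilon_k\to0,\qquad v_{\rho_k}(w^k)\to0.$$

Its *dual sequence* is $\nu^k=\nu_{\rho_k}(w^k)$. If such a sequence exists, $x^*$ is an *AL-AKKT2 point*.

This is [4, Definition 3.1], with the two tolerances used there replaced by their maximum. By the monotonicity of (2), the definitions are equivalent. We write $I_k=I^{\varepsilon_k}_{\rho_k}(w^k)$. Every subsequence of an AL-AKKT2 sequence is again one.

Bounded penalty parameters are handled by passing to the limit, as in [4, Propositions 4.1 and 5.1].

**Lemma 3.1** *Suppose that an AL-AKKT2 sequence for $x^*$ has a subsequence on which $\rho_k$ is bounded. Then there are an accumulation point $\nu=(\mu,\lambda)$ of the dual sequence and a number $\rho>0$ such that $w^*=(x^*,\mu,\lambda)$ is $0$-stationary for $\rho$ and $v_\rho(w^*)=0$. Moreover, $x^*$ satisfies WSOC with multiplier $\nu$.*

*Proof* Pass to a subsequence with $(\bar\mu^k,\bar\lambda^k)\to\nu=(\mu,\lambda)$, $\rho_k\to\rho_\infty\in[0,\infty)$ and $I_k=I$. If $g_i(x^*)<0$, then $v_{\rho_k}(w^k)\to0$ gives $\bar\mu_i^k/\rho_k\to0$, so $\mu_i=0$. Hence $\mu^Tg(x^*)=0$ and $\nu^k\to\nu$. For $\rho=\rho_\infty+1$, we also get $\nu_\rho(w^*)=\nu$, $I^0_\rho(w^*)=\mathcal A(x^*)$ and $v_\rho(w^*)=0$.

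If $I$ contains an inactive index $i$, then $0\le\mu_i+\rho_\infty g_i(x^*)=\rho_\infty g_i(x^*)$. Thus either $I\subset\mathcal A(x^*)$ or $\rho_\infty=0$. In both cases, the limit of (4) gives $\nabla_x\mathcal L(x^*,\nu)=0$ and

$$H^0_\rho(w^*)\succeq\nabla_x^2\mathcal L(x^*,\nu)+\rho_\infty c_I'(x^*)^Tc_I'(x^*)\succeq0.$$

On $\mathscr C^W$, the quadratic forms of $H^0_\rho(w^*)$ and $\nabla^2_x\mathcal L(x^*,\nu)$ agree, so WSOC holds. □

## 4 Second-order Stationarity Under the Strong Error Bound

Given $x^*\in\Omega$, let $\mathcal A_{=0}$ be the set of indices $i$ for which $g_i$ vanishes at all feasible points near $x^*$.

**Definition 4.1** ([4, Definition 4.2]) *Strong-EB* holds at $x^*\in\Omega$ if there is $\kappa>0$ such that, for all $x$ near $x^*$,

$$\operatorname{dist}(x,\Omega)\le\kappa\|R(x)\|, \tag{5}$$

$$\operatorname{dist}(x,\Omega_A)\le\kappa\|c_A(x)\|\quad\text{whenever }\ \mathcal A_{=0}\subset A\subset\mathcal A(x^*). \tag{6}$$

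The next theorem contains (A).

**Theorem 4.1** *Suppose that strong-EB holds at $x^*\in\Omega$. Then the dual sequence of any AL-AKKT2 sequence for $x^*$ is bounded, and $x^*$ satisfies WSOC with each of its accumulation points as multiplier.*

*Proof* Put $t_k=1/\rho_k$ and $R_k=R(x^k)$. Since $c$ is $C^2$, we have $c(z)-c(x)=c'(x)(z-x)+O(\|z-x\|^2)$ uniformly for $x,z$ near $x^*$.

*Step 1: the infeasibility is $O(t_k)$.* The positive part is nonexpansive, so $\nu^k=\rho_kR_k+O(1)$. The first inequality in (4) then gives $c'(x^k)^TR_k=O(t_k)$. Let $u^k$ be a point of $\Omega$ nearest to $x^k$. By (5), $x^k-u^k=O(\|R_k\|)$. Since $R_k^Tc(x^k)=\|R_k\|^2$ and $R_k^Tc(u^k)\le0$,

$$\|R_k\|^2\le R_k^T\big(c(x^k)-c(u^k)\big)=R_k^Tc'(x^k)(x^k-u^k)+O(\|R_k\|^3)=O(t_k\|R_k\|)+O(\|R_k\|^3).$$

As $R_k\to0$, the last term can be absorbed on the left. Therefore

$$R_k=O(t_k),\qquad x^k-u^k=O(t_k), \tag{7}$$

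and $\{\nu^k\}$ is bounded.

Let $\nu=(\mu,\lambda)$ be an accumulation point of $\{\nu^k\}$. Pass to a subsequence with $\nu^k\to\nu$ and $I_k=I$. By Lemma 3.1, only the case $t_k\to0$ remains.

*Step 2: the relevant constraints are $O(t_k)$.* Set $A=I\cup\mathcal A_{=0}$ and $F=c_A$. For $i\in I$, we have $-t_k(\varepsilon_k+\bar\mu_i^k)\le g_i(x^k)\le\|R_k\|$. For $i\in\mathcal A_{=0}$ and large $k$, we have $g_i(x^k)=g_i(x^k)-g_i(u^k)$. Finally, $\|h(x^k)\|\le\|R_k\|$. So (7) yields

$$F(x^k)=O(t_k). \tag{8}$$

In particular, $A\subset\mathcal A(x^*)$, and (6) applies to $F$. The $i$th component of $\nu^k$ vanishes for every inequality index $i\notin I$, so $\mu^Tg(x^*)=0$. The limit of (4) gives $\nabla_x\mathcal L(x^*,\nu)=0$.

*Step 3: the chord.* Fix $d\in\mathscr C^W$, so that $F'(x^*)d=0$. Let $y^k$ be a zero of $F$ nearest to $x^k$, and let $z^k$ be a zero of $F$ nearest to $y^k+t_kd$. By (6) and (8), $y^k-x^k=O(t_k)$. Next,

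$$F(y^k+t_kd)=t_kF'(y^k)d+O(t_k^2)=o(t_k),$$

so (6) gives $z^k=y^k+t_kd+o(t_k)$. Hence

$$d^k:=\frac{z^k-y^k}{t_k}\to d.$$

Both $y^k$ and $z^k$ lie within $O(t_k)$ of $x^k$. Expanding $F$ about $x^k$ at these two points and subtracting, we obtain

$$0=F(z^k)-F(y^k)=t_kF'(x^k)d^k+O(t_k^2).$$

Thus $\rho_k\|F'(x^k)d^k\|^2=O(t_k)$. Since $I\subset A$, the second inequality in (4) gives

$$(d^k)^T\nabla_x^2\mathcal L(x^k,\nu^k)d^k\ \ge\ -\varepsilon_k\|d^k\|^2-\rho_k\|F'(x^k)d^k\|^2.$$

The right-hand side tends to zero, so $d^T\nabla_x^2\mathcal L(x^*,\nu)d\ge0$. □

**Remark 4.1** The conclusion of Step 1 is due to [5], where it is obtained through a Polyak–Łojasiewicz inequality for $\|R\|^2$; see also [11, Theorem 3.7]. We claim no novelty for that step. Step 2 is a shorter form of the index selection in [4], where the iterates are also compared with their projections. Projecting $y+td$ back onto a level set is a classical idea, going back to Lyusternik's theorem (see [10]). What we add is to stop at the finite step $t=1/\rho_k$ and insert the chord itself in the Hessian inequality.

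## 5 The Accumulation Points of SALM

The first half of (B) is the standard argument, which we include for completeness.

**Theorem 5.1** *Every feasible accumulation point $x^*$ of a sequence generated by SALM is an AL-AKKT2 point.*

*Proof* By (3), $w^k$ is $\max\{\theta_k,\eta_k\}$-stationary for $\rho_k$. It remains to show that $v_{\rho_k}(w^k)\to0$ along a subsequence with $x^k\to x^*$. If $\{\rho_k\}$ is bounded, the test passes from some iteration on, and the claim follows from $r<1$. Otherwise $\bar\mu^k/\rho_k\to0$, and the claim follows from the feasibility of $x^*$. □

**Theorem 5.2** *Let $x^*$ be an AL-AKKT2 point. Fix any $r\in(0,1)$, $\gamma>1$ and positive tolerances $\theta_k\downarrow0$, $\eta_k\downarrow0$. Then, for a suitable box $B$ and initial penalty parameter, there is a sequence generated by SALM that converges to $x^*$.*

*Proof* Take an AL-AKKT2 sequence for $x^*$, and let $Z=c^{-1}(0)$. If $x^k\in\operatorname{int}Z$, then $c$ and its first and second derivatives vanish at $x^k$. Neither (4) nor $v_{\rho_k}(w^k)$ then depends on $\rho_k$, and we reset $\rho_k=1$ for every such $k$.

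If $\{\rho_k\}$ now has a bounded subsequence, take $w^*$ and $\rho$ from Lemma 3.1. The constant sequence $w^*$, with constant penalty parameter $\rho$, satisfies (3) and always passes the test. We may therefore assume that $\rho_k\to\infty$ and, after dropping finitely many terms, that no $x^k$ lies in $\operatorname{int}Z$.

Fix $k$. Every $w$ close enough to $w^k$ is $2\varepsilon_k$-stationary for $\rho_k$. Indeed, $I_k\subset I^{2\varepsilon_k}_{\rho_k}(w)$ for such $w$, and both $\nabla_x\mathcal L_{\rho_k}(w)$ and the matrix (2) with its index set frozen at $I_k$ are continuous in $w$. Among these points, choose $\hat w^k=(\hat x^k,\hat\mu^k,\hat\lambda^k)$ within $1/k$ of $w^k$, with $\hat x^k\notin Z$ and all entries of $\hat\mu^k$ positive. These two properties imply $v_{\rho_k}(\hat w^k)>0$.

Pass to a subsequence such that

$$\rho_{k+1}\ge\gamma\rho_k\qquad\text{and}\qquad2\varepsilon_k\le\min\{\theta_{2k},\eta_{2k}\}, \tag{9}$$

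and let $B$ contain every $(\hat\mu^k,\hat\lambda^k)$. Run SALM in stages. In stage $k$, the penalty parameter is $\rho_k$, and $\hat w^k$ is returned at every iteration until the test fails. The penalty parameter is then raised to $\rho_{k+1}$, and stage $k+1$ begins.

If a stage reaches a second iteration, the test reads $v\le rv$ with $v>0$, and fails. So stage $k$ is over by iteration $2k$, and (9) shows that (3) holds throughout it. The resulting sequence is generated by SALM and converges to $x^*$. □

Together, Theorems 4.1 and 5.1 give the convergence result for the method.

**Corollary 5.1** *Every feasible accumulation point of a sequence generated by SALM at which strong-EB holds satisfies WSOC.*

### 5.1 The Companion Constraint Qualification

The remaining characterization in [4] follows by unwinding the definitions. The argument is the one used there and in [6].

Fix $x^*\in\Omega$. Let $K^\infty$ be the set of limits of pairs $(a^k,S^k)$, with $S^k$ symmetric, such that

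$$a^k=\nabla_x\mathcal L_{\rho_k}(w^k)-\nabla f(x^k),\qquad S^k\preceq H^{\delta_k}_{\rho_k}(w^k)-\nabla^2f(x^k),$$

where $x^k\to x^*$, $\{(\bar\mu^k,\bar\lambda^k)\}$ converges, $\rho_k\to\infty$ and $0<\delta_k\to0$. Let $K^2$ be the set of pairs $(c'(x^*)^T\nu,S)$, with $S$ symmetric, such that $\nu=(\mu,\lambda)\in\mathbb R^p_+\times\mathbb R^q$, $\mu^Tg(x^*)=0$ and

$$d^TSd\le\sum_i\nu_i\,d^T\nabla^2c_i(x^*)d\quad\text{for all }d\in\mathscr C^W.$$

Neither set depends on $f$. *AL2-regularity* at $x^*$ is the inclusion $K^\infty\subset K^2$ [4, Definition 5.1].

**Corollary 5.2** ([4, Theorem 5.3 and Proposition 5.2]) *For $x^*\in\Omega$, the following are equivalent:*

1. *AL2-regularity holds at $x^*$.*
2. *For every $C^2$ objective, AL-AKKT2 at $x^*$ implies WSOC at $x^*$.*
3. *For every $C^2$ objective, if $x^*$ is an accumulation point of a sequence generated by SALM, then it satisfies WSOC.*

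*Proof* Items 2 and 3 are equivalent by Theorems 5.1 and 5.2. Put $P_f=-(\nabla f(x^*),\nabla^2f(x^*))$. WSOC means that $P_f\in K^2$.

Moreover, $P_f\in K^\infty$ if and only if $x^*$ has an AL-AKKT2 sequence with $\rho_k\to\infty$. For the "if" part, take $\delta_k=\varepsilon_k$ and $S^k=-\nabla^2f(x^k)-\varepsilon_k\mathbb I$ along a subsequence on which $(\bar\mu^k,\bar\lambda^k)$ converges. For the "only if" part, $\nabla f(x^k)+a^k\to0$ and $\nabla^2f(x^k)+S^k\to0$ give (4) for some $\varepsilon_k\to0$, while $v_{\rho_k}(w^k)\to0$ because $x^*$ is feasible and $\rho_k\to\infty$.

All other AL-AKKT2 sequences yield WSOC by Lemma 3.1. Since every pair of a vector and a symmetric matrix equals $P_f$ for some quadratic $f$, items 1 and 2 are equivalent. □

## 6 Final Remarks

The proof of Theorem 4.1 works at the single scale $1/\rho_k$. The error bound for $\Omega$ places the iterate within a constant multiple of this distance from the feasible set. The error bound for one equality system then provides a chord at the same scale. Along that chord, the constraint derivatives are $O(1/\rho_k)$, so the penalty term in the Hessian vanishes in the limit.

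For a given accumulation point of the dual sequence, (6) is used only for the set $A=I\cup\mathcal A_{=0}$ of Step 2. We have not revisited the results of [4] under weak constant rank, or its sufficient conditions for strong-EB.
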